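\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\md}{\mathrm{d}}

\title{Constraint Control on Arbitrary Manifolds:\\ Spherical Designs and the Critical Steering Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how far a nonholonomic constraint must be able to turn in order to control an otherwise unconstrained mechanical system on its compact regular energy levels. The steering rate is unrestricted, and the manifold has more dimensions than the constraint acts on. We assume a holonomy condition, which holds for a wheel, for any single constraint with at least two independent steering parameters, and for any open family of constraints. Generic systems are then controllable exactly when the closure of the set of directions into which the constraint can turn the velocity contains a weighted spherical $2$-design. Otherwise controllability fails for an open set of systems, on every manifold on which the constraint can be mounted. For a steerable wheel the critical range is $240^\circ$, measured in the kinetic energy metric. With a suitably placed wheel, this range is attained in Suslov's problem for every free rigid body with three distinct moments of inertia.
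\end{abstract}

\tableofcontents

\section{Introduction}
An ideal constraint that is linear in the velocities does no work \cite{Bloch}, even when its direction changes in time. Turning a wheel or a skate therefore redirects a motion without changing its energy. Putkaradze and Rogers \cite{PuRo} proposed to use this effect as the only means of control. They studied Suslov's problem, in which the angular velocity of a rigid body is kept orthogonal to a vector $\xi$, and let $\xi$ vary freely. They showed that the resulting system on the energy ellipsoid is controllable for spherical inertia and accessible otherwise. They closed by asking for a theory on an arbitrary manifold, expecting controllability to depend on how the dimension and geometry of the constraint compare with those of the manifold. We answer the controllability part of this question for a wide class of constraints.

The usual route from accessibility to controllability is the theorem of Lobry and Bonnard \cite{Lobry74,Bonnard}, which needs a recurrent drift. Its recent refinements \cite{Caillau,KrSt} also assume some form of recurrence. A nonholonomic system with a frozen constraint need not preserve a volume \cite{Kozlov} and can have attractors \cite{BBK}, so these results do not apply directly. Control by moving holonomic constraints in the presence of nonholonomic ones is treated in \cite{BHR}, but such controls do work on the system. We know of no earlier criterion that says how much steering freedom a workless constraint needs.

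To describe our criterion, suppose that a device confines $d$ components of the velocity to a movable $r$-dimensional subspace of $\R^d$, and that the manifold has dimension $n>d$. Quick steering turns this part of the velocity and preserves its length. Let $O$ be the set of unit vectors into which it can be turned. We assume that $r=1$, or that quick steering can carry any allowed direction to any other. We place no bound on the steering rate, and work on compact regular components of energy levels. The main result, Theorem~\ref{thm:main}, states that generic systems carrying the device are controllable if and only if there are vectors $e_i$ in the closure of $O$ and weights $\lambda_i>0$ with
\begin{equation}\label{design}
\sum_i\lambda_i=1,\qquad \sum_i\lambda_ie_i=0,\qquad \sum_i\lambda_ie_ie_i\T=\frac1d\,I .
\end{equation}
Such a configuration is a weighted spherical $2$-design \cite{DGS}. The criterion does not depend on the manifold or on $n$. If a design lies in the interior of $O$, genericity is not needed, and every accessible system is controllable.

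This gives explicit critical angles, all measured in the kinetic energy metric. A wheel must turn through $\pm120^\circ$, although $\pm90^\circ$ already lets it roll along every line. An $r$-plane with $r\ge2$ that may tilt in all directions must tilt by an angle $\alpha$ with $\sin^2\alpha\ge(d-r)/d$.

Designs appear because the equations of motion are quadratic in the velocity. A device that can reproduce the first two moments of an isotropic velocity distribution inherits, on average, Liouville's theorem for the unconstrained system. We combine this observation with the classical techniques of recurrence and convex extension of control systems \cite{Jurdjevic}. A device that cannot reproduce these moments is detected by a spherical harmonic of degree at most two. From that harmonic we build a metric with a one-way barrier in phase space.

Section~\ref{sec:back} collects the facts we need about control systems and designs. Section~\ref{sec:man} derives the equations on an arbitrary manifold and gives a condition under which accessibility implies controllability. Section~\ref{sec:range} proves the main result and computes the critical angles. Section~\ref{sec:body} treats the rigid body, and Section~\ref{sec:con} lists what remains open. The appendices contain a transversality argument and the verification of the holonomy condition for a single constraint.

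\section{Background: Controllability, Invariant Sets, and Spherical Designs}\label{sec:back}
\subsection{Controllability and Invariant Sets}
All manifolds, maps and vector fields are smooth. For a control system on $M$, let $\mathcal R(x)$ be the set of states that can be reached from $x$ in finite time.

\begin{definition}
The system is controllable if $\mathcal R(x)=M$ for all $x$. It is accessible if every $\mathcal R(x)$ has nonempty interior.
\end{definition}

A family of vector fields is \emph{bracket generating} where its Lie algebra spans the tangent space. We use three classical results \cite{AgSa}.
\begin{itemize}
\item \emph{Chow's theorem.} On a connected manifold, the forward and backward flows of a bracket generating family join any two points.
\item \emph{Krener's theorem.} If a family is bracket generating near $x$, some map $(t_1,\dots,t_l)\mapsto e^{t_lX_l}\cdots e^{t_1X_1}x$ formed from its members is a submersion at a point with all $t_i>0$.
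\item \emph{The orbit theorem.} The orbits of the group generated by a family of complete fields are immersed submanifolds. Their tangent spaces are spanned by the push-forwards of the fields by elements of the group.
\end{itemize}

A covector $\nu$ is a \emph{normal} to a closed set $C$ at $x\in C$ if $\nu=\md\varphi(x)$ for a function $\varphi$ whose restriction to $C$ has a local maximum at $x$.

\begin{theorem}[Bony and Brezis \cite{Bony,Brezis}]\label{thm:bony}
No trajectory of a possibly time-dependent vector field $X$ leaves $C$ in forward time if and only if $\nu(X)\le0$ for all normals $\nu$ to $C$.
\end{theorem}

\subsection{Spherical Designs}\label{sec:designs}
By a \emph{design} we mean a finite set of unit vectors in $\R^d$ satisfying \eqref{design} for some positive weights. Equivalently, the weighted mean of every polynomial of degree at most two equals its mean over the sphere. On the sphere, the polynomials of this kind with mean zero are
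\begin{equation}\label{harm}
f(e)=\ip{Ae}{e}+\ip ae,\qquad A=A\T,\quad\operatorname{tr}A=0,\quad a\in\R^d .
\end{equation}
A set $O$ of unit vectors contains a design exactly when $0$ is in the convex hull of the points $(e,ee\T-I/d)$, $e\in O$. By separation, if $O$ contains no design, some nonzero $f$ is nonnegative on $O$. If the closure $\overline O$ contains no design, some $f$ is positive on $\overline O$.

\begin{definition}
A nonempty set $O$ of unit vectors is balanced if every function \eqref{harm} that does not change sign on $O$ vanishes on $O$.
\end{definition}

The closure of a balanced set therefore contains a design. Conversely, suppose that a design lies in the interior of $O$ and that $f\ge0$ on $O$. Then $f(e_i)=0$, and each $e_i$ is a critical point of $f$ on the sphere. Together these facts give
\[
2Ae_i+a=-\ip a{e_i}e_i .
\]
The weighted sum of these equations is $a=-a/d$. Hence $a=0$, and then $A=0$ because the $e_i$ span $\R^d$. We record this.

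\begin{property}\label{prop:open}
A set with a design in its interior is balanced.
\end{property}

\section{Constraint Control for an Arbitrary Manifold}\label{sec:man}
\subsection{Derivation of the Equations of Motion}
Let $Q$ be an $n$-dimensional Riemannian manifold with Lagrangian $\frac12|\dot q|^2-U(q)$. Let $TQ=W\oplus V$ be an orthogonal splitting in which $V$ has rank $d$. Let $S$ be a connected manifold of steering positions, and let $K_{q,s}\subset V_q$ be an $r$-dimensional subspace depending on $(q,s)\in Q\times S$. Except in Remark~\ref{rem:nd}, we assume $1\le r<d<n$. The constraint is
\[
v:=\dot q\in W_q\oplus K_{q,s},
\]
and the control is any continuous, piecewise smooth path $s(t)$.

Let $P$ be the orthogonal projector onto $W\oplus K$. The Lagrange--d'Alembert principle gives $P(\nabla_tv+\nabla U)=0$. Differentiating $v=Pv$, we obtain
\begin{equation}\label{motion}
\nabla_tv=-P\nabla U+(\nabla_vP)v+(\partial_{\dot s}P)v .
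\end{equation}

\paragraph{Conservation of energy}
A derivative of $P$ maps the range of $P$ into its orthogonal complement, so $\frac12|v|^2+U$ has a constant value $\mathcal E$. Let $Q_0$ be a compact component of $\{U\le\mathcal E\}$ on which $\md U\neq0$ wherever $U=\mathcal E$. Our state space is
\[
M=\left\{(q,s,v):\ q\in Q_0,\ s\in S,\ v\in W_q\oplus K_{q,s},\ \tfrac12|v|^2+U(q)=\mathcal E\right\},
\]
which we call a \emph{shell}. It is a connected manifold. Its projection to $S$ is proper, so solutions exist for as long as the control is defined.

Let $X$ be the vector field on $M$ given by \eqref{motion} with $\dot s=0$. For a compactly supported vector field $\zeta$ on $S$, let $Y_\zeta$ be the field
\[
\dot q=0,\qquad\dot s=\zeta(s),\qquad\dot v=(\partial_\zeta P)v .
\]
Every control is an integral curve of some time-dependent $\zeta$. Each controlled trajectory thus belongs to a flow of diffeomorphisms of $M$, generated by $X+Y_\zeta$, all of whose trajectories are admissible. We call these the \emph{admissible flows}.

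\paragraph{On traps and reversibility}
A \emph{trap} is a nonempty subset of $M$ that is the closure of its interior and that no controlled trajectory leaves. Admissible flows map $\mathcal R(x)$ into itself, so the closure of the interior of $\mathcal R(x)$ is a trap whenever it is nonempty.

Equation \eqref{motion} is invariant under $(t,v)\mapsto(-t,-v)$. In an accessible system, the states from which a given $x'$ can be reached therefore also form a set with nonempty interior. This set meets $\mathcal R(x)$ if the latter is dense, which gives the following.

\begin{property}\label{prop:trap}
An accessible system whose only trap is $M$ is controllable.
\end{property}

\paragraph{On quick steering}
For $\epsilon>0$ the forward flow of $Y_\zeta+\epsilon X$ is admissible, since it is the flow of $X+Y_{\zeta/\epsilon}$ with time rescaled. As $\epsilon\to0$ it converges to the flow of $Y_\zeta$, with derivatives, on compact sets. Hence every trap is invariant under the group $\mathcal G$ generated by the flows of all the $Y_\zeta$.

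This group fixes $q$ and the $W$-component of $v$. It moves the $V$-component by parallel transport in the bundle $K_{q,\cdot}\to S$, for the connection induced by orthogonal projection, as in Kato's adiabatic theory \cite{Kato}. From now on we assume:
\begin{quote}
(H)\quad Either $r=1$, or for each $q$ the holonomy group of this connection is transitive on the unit sphere of $K_{q,s}$.
\end{quote}
Condition (H) holds when $S$ is an open subset of the Grassmannian of $V_q$. Indeed, tangent vectors to $S$ are then arbitrary linear maps $\Lambda:K\to K^\perp$, and the curvature operators $\Lambda_1\T\Lambda_2-\Lambda_2\T\Lambda_1$ span $\mathfrak{so}(K)$. Appendix~\ref{app:hol} verifies (H) for a single constraint with at least two independent steering parameters.

\begin{definition}
For $r\ge2$, the direction set $O_q$ consists of all unit vectors in $\bigcup_sK_{q,s}$. For $r=1$, it consists of the unit vectors obtained from one unit vector of $K_{q,s_0}$ by continuation along paths in $S$.
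\end{definition}
For $r=1$ the initial choice affects $O_q$ only by an overall sign, which is immaterial below. Note that $O_q$ need not equal $-O_q$.

\subsection{Derivation of the Reduced and Averaged Equations}
Write $v=u+pe$, where $u\in W_q$ and $e$ is a unit vector of $K_{q,s}$. Then $(q,u,p)$ lies in the compact manifold
\[
N=\left\{(q,u,p):\ q\in Q_0,\ u\in W_q,\ p\in\R,\ \tfrac12(|u|^2+p^2)+U(q)=\mathcal E\right\}.
\]
The hypersurface $\{p=0\}$ divides $N$ into two connected open sets $N^\pm=\{\pm p>0\}$. On each of them $(q,u)$ determines $p$. We define $M'\subset M$ and $N'\subset N$ as follows.
\begin{itemize}
\item If $r\ge2$, let $M'$ be the set where $v\notin W$, choose $p>0$, and let $N'=N^+$.
\item If $r=1$, take a global unit section $e(q,s)$ of $K$, allow $p$ to have either sign, and let $M'=M$ and $N'=N$. Such a section exists after passing to double covers of $Q$ and $S$. This is harmless: traps lift to traps, and our conclusions about traps and accessibility descend from the cover.
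\end{itemize}
In both cases $\pi(q,s,v)=(q,u,p)$ is a surjective submersion $M'\to N'$. By (H), its fibers are the orbits of $\mathcal G$. On each fiber, $e$ ranges over $O_q$.

Let $P_W$ be the projector onto $W$, and put $\Gamma(v,e)=(\nabla_vP_W)e\in W$. The reaction force is orthogonal to $W$ and to $e$, and $P_W\nabla_te=-\Gamma(v,e)$. Differentiating $u=P_Wv$ and $p=\ip ve$ therefore gives
\begin{equation}\label{reduced}
\begin{aligned}
\dot q&=u+pe,\\
P_W\nabla_tu&=-P_W\nabla U+p\,\Gamma(u+pe,e),\\
\dot p&=-\ip{\nabla U}e-\ip{\Gamma(u+pe,e)}u .
\end{aligned}
\end{equation}
For any unit $e\in V_q$, these formulas define a tangent vector $X_e$ to $N$ at $(q,u,p)$, and $\md\pi(X)=X_e$. The essential point is that $X_e$ is a polynomial of degree at most two in $e$.

Let $\bar X$ be the mean of $X_e$ over the unit sphere of $V_q$, and let $H$ be the mean of $\Gamma(e,e)$. Then $\bar X$ is the vector field
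\[
\dot q=u,\qquad P_W\nabla_tu=-P_W\nabla U+p^2H,\qquad\dot p=-p\ip Hu .
\]
It is symmetric under $p\mapsto-p$ and tangent to $\{p=0\}$, so it is complete on $N^\pm$.

\paragraph{On the invariant measure of the averaged equations}
Consider the \emph{unconstrained} system at energy $\mathcal E$ over $Q_0$. The part of its energy level where $v\notin W$ is a bundle over $N^+$, with the unit sphere of $V_q$ as fiber. In these variables Liouville's measure is $\md\mu\,\md e$, where $\md\mu=p^{d-2}\,\md u\,\md q$ and $\md e$ is uniform. The derivation of \eqref{reduced} applies with zero reaction force, so the unconstrained vector field also projects to $X_e$. For compactly supported $\varphi$ on $N^+$, Liouville's theorem gives
\[
0=\iint X_e\varphi\,\md e\,\md\mu=\mathrm{const}\cdot\int\bar X\varphi\,\md\mu .
\]
Thus $\bar X$ preserves $\mu$, which is finite and positive on open sets. By Poincar\'e's theorem and the symmetry in $p$, the recurrent points of $\bar X$ are dense in $N$.

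\subsection{Controllability and Accessibility}
Let $C$ be a trap. Since it is $\mathcal G$-invariant, $C\cap M'=\pi^{-1}(\bar C)$ for a set $\bar C$ that is the closure of its interior in $N'$. For a normal $\nu$ to $\bar C$ at a point over $q$, put
\[
f_\nu(e)=\nu(X_e).
\]
The pull-back $\pi^*\nu$ is a normal to $C$ at every point of the fiber, so $f_\nu\le0$ on $O_q$.

Suppose that every $\overline{O_q}$ contains a design. Averaging over the design gives $\nu(\bar X)\le0$. By Theorem~\ref{thm:bony}, $\bar C$ is forward invariant under $\bar X$. If $\bar x\in\bar C$ is recurrent, with $e^{t_k\bar X}\bar x\to\bar x$ and $t_k\to\infty$, then for $t>0$
\[
e^{-t\bar X}\bar x=\lim_k e^{(t_k-t)\bar X}\bar x\in\bar C .
\]
Recurrent points are dense in $\bar C$, so $\bar C$ is backward invariant as well. Hence $\nu(\bar X)=0$.

\begin{property}\label{prop:key}
For every trap and every normal $\nu$ to $\bar C$, the polynomial $f_\nu$ is nonpositive on $O_q$. If $\overline{O_q}$ contains a design for all $q\in Q_0$, then $f_\nu$ has mean zero on the sphere.
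\end{property}

Now suppose that every $O_q$ is balanced. Then $f_\nu=0$ on $O_q$. Every normal $\md\varphi$ to $C$ at a point of $M'$ has the form $\pi^*\nu$. Indeed, it annihilates the fiber, which lies in $C$, and $\nu$ is obtained by restricting $\varphi$ to a local section of $\pi$. All these normals therefore annihilate $X$. By Theorem~\ref{thm:bony}, a backward trajectory of $X$ that starts in $C$ stays in $C$ for as long as it stays in $M'$.

If $r=1$, this says that $C$ is backward invariant under $X$. If $r\ge2$, the set $M\setminus M'$ is a submanifold of codimension $r$, so the trajectories of $X$ that meet it fill a set of measure zero. The remaining points of $C$ are dense in $C$, and backward invariance follows by continuity.

Consequently all normals to $C$ annihilate $X$ and every $Y_\zeta$. Each admissible flow then maps $C$ onto itself, and so preserves $\partial C$. Since $\partial C$ has empty interior, accessibility forces $\partial C=\emptyset$, and hence $C=M$. With Property~\ref{prop:trap}, this establishes our first theorem.

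\begin{theorem}[On the equivalence of accessibility and controllability]\label{thm:acc}
Assume (H), and suppose that $O_q$ is balanced for every $q\in Q_0$. This holds, for example, if each $O_q$ has a design in its interior. Then the system is controllable on the shell $M$ if and only if it is accessible there.
\end{theorem}

\section{The Critical Steering Range of a Device}\label{sec:range}
\subsection{Controllability of Generic Systems}\label{sec:generic}
We now fix the steering mechanism and vary the mechanical system that carries it.

\begin{definition}
A device is a family of $r$-planes $K_s\subset\R^d$, $s\in S$, which together span $\R^d$ and satisfy (H). Its direction set is denoted by $O$. A system on $Q$ consists of a metric, a potential $U$, and orthonormal vector fields $E_1,\dots,E_d$. The map $e\mapsto E_e=\sum e_iE_i$ identifies $\R^d$ with $V_q$ and $K_s$ with $K_{q,s}$.
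\end{definition}

Systems are given the Whitney $C^\infty$ topology, and \emph{generic} means belonging to a residual set. For each fixed unit $e\in\R^d$, $X_e$ is now a vector field on $N$.

We shall use \eqref{reduced} in the following form. Complete the $E_i$ to a local orthonormal frame, and extend $v$ to a vector field with constant coefficients in that frame. Since $|v|$ is then constant, $\ip v{\nabla_vZ}=\ip v{[v,Z]}$ for any field $Z$. Thus, for any section $w$ of $W$,
\begin{equation}\label{frame}
\frac{\md}{\md t}\ip vw=\ip v{[v,w]}-wU,\qquad\dot p=\ip v{[v,E_e]}-E_eU .
\end{equation}

Call a set $F$ of unit vectors \emph{generating} for a shell if
\begin{enumerate}
\item[(i)] the fields $X_e$, $e\in F$, are bracket generating on $N^+\cup N^-$;
\item[(ii)] from each point with $p=0$, some concatenation of their forward trajectories reaches $p\neq0$.
\end{enumerate}
Appendix~\ref{app:gen} shows that, for any finite $F$ spanning $\R^d$, generic systems have $F$ generating for all their shells.

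\paragraph{Accessibility}
Suppose that $O$ is generating. We first show that every state $x$ can be steered to $p\ne0$. Otherwise the closure of $\mathcal R(x)$ lies in $\{v\in W\}$. Being $\mathcal G$-invariant, it has the form $Z\times S$ with $Z\subset\{p=0\}$. A trajectory of $X$ in this set solves \eqref{reduced} with $p=0$ for every unit $e\in K_s$. So $Z$ is forward invariant under all $X_e$, $e\in O$, contrary to (ii).

Next we show that the family $\{g_*X,\ g_*Y_\zeta:g\in\mathcal G\}$ is bracket generating at any $x$ with $p\neq0$. By the orbit theorem, the fields $g_*Y_\zeta$ span the tangent spaces to the fibers of $\pi$. Moreover,
\[
\md\pi\big(g_*X(x)\big)=X_{e(g^{-1}x)}(\pi x).
\]
The fields $X_e$, $e\in O$, span a finite-dimensional space $\mathcal X$. Choose $g_1,\dots,g_l$ so that the fields $X_{e(g_i^{-1}x)}$ form a basis of $\mathcal X$. They remain a basis when $x$ is moved slightly. Every member of $\mathcal X$ therefore has a local lift that is a combination of the $g_{i*}X$ with smooth coefficients. Brackets of lifts project to brackets, so (i) gives the claim.

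Krener's theorem now provides a composition of forward flows of $X$ and the $Y_\zeta$ that is a submersion in some of its time variables. It remains one when each $Y_\zeta$ is replaced by $Y_\zeta+\epsilon X$ with $\epsilon>0$ small, and it is then admissible.

\begin{property}\label{prop:access}
If $O$ is generating for a shell, the system is accessible on that shell. In particular, generic systems are accessible on all their shells.
\end{property}

\paragraph{Controllability}
Suppose that $\overline O$ contains a design $F$. For a generic system, both $O$ and $F$ are generating. Let $C$ be a trap. By Property~\ref{prop:key}, each $f_\nu$ is nonpositive on $F$ and has weighted mean zero there, so it vanishes on $F$. Thus $\bar C$ is invariant in $N'$ under the forward and backward flows of $X_e$, $e\in F$.

By Chow's theorem, $\bar C$ contains each of the sets $N^\pm$ that it meets, and it meets at least one. For $r\ge2$ this gives $\bar C=N'$. For $r=1$ it shows that $\bar C$ contains $\{p=0\}$. By (ii), some $X_e$ with $e\in F$ is somewhere transverse to this hypersurface, so $\bar C$ meets both sides and again $\bar C=N'$. Hence $C=M$, and Property~\ref{prop:trap} applies.

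\begin{property}\label{prop:suff}
If $\overline O$ contains a design, generic systems are controllable on all their shells.
\end{property}

\subsection{A One-Way Barrier with a Single Free Direction}\label{sec:model}
We turn to the converse. Suppose that $O$ contains no design, and take a nonzero $f\ge0$ on $O$ as in Section~\ref{sec:designs}. If $A=0$, scale so that $|a|=1$ and add $1/d-\ip ae^2$ to $f$. This makes $f$ positive on $\overline O$ and gives $A\ne0$. If now $a=0$ or $O=-O$, then $\ip{Ae}e\ge0$ on $O$; in that case put $\kappa=0$ and replace $a$ by any nonzero vector. Otherwise put $\kappa=1$. In all cases
\begin{equation}\label{sep}
\ip{Ae}e+\kappa\ip ae\ge0\quad\text{on }O,\qquad A\ne0,\quad a\ne0 .
\end{equation}
If $\overline O$ contains no design, the same steps give strict inequality on $\overline O$.

When $O\ne-O$, we have $r=1$ and continuation defines a single-valued $e(s)$, so $p$ is a smooth function on $M$. Thus $\kappa p$ is always a smooth function on $M$.

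Suppose that a compact connected manifold of dimension $d+1$ has an orthonormal frame $w,E_1,\dots,E_d$ with
\begin{equation}\label{structure}
[E_e,w]=\chi\ip ae\,w+E_{(\chi A+R)e},\qquad\chi>0,\quad R\T=-R,
\end{equation}
where $\chi$ and $R$ may depend on the point. Take $U=0$ and $\mathcal E=\frac12$, and write $v=hw+pE_e$ with $(h,p)=(\sin\psi,\cos\psi)$. Then \eqref{frame} gives
\begin{equation}\label{model}
X_e=\sin\psi\,w+\cos\psi\,E_e+\chi\big(\cos\psi\,\ip{Ae}e+\sin\psi\,\ip ae\big)\partial_\psi .
\end{equation}
The function $\Phi=h-\kappa p$ takes both signs and satisfies
\begin{equation}\label{barrier}
\dot\Phi=\chi(1+\kappa^2)\,p^2\big(\ip{Ae}e+\kappa\ip ae\big)+O(\Phi).
\end{equation}
By \eqref{sep} and Gronwall's inequality, no trajectory leaves $\{\Phi\ge0\}$.

If $O$ is open, the system is nevertheless accessible. The functions $1$, $e_1,\dots,e_d$ and $\ip{Ae}e$ are then linearly independent on $O$, so the span of the fields \eqref{model} contains
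\[
\sin\psi\,w,\qquad\cos\psi\,E_i+\chi a_i\sin\psi\,\partial_\psi,\qquad\chi\cos\psi\,\partial_\psi .
\]
The bracket of the last with the first is $\chi\cos^2\psi\,w$ modulo $\partial_\psi$. This gives (i). Condition (ii) holds because $\ip ae\ne0$ for some $e\in O$.

\begin{property}\label{prop:model}
Assume \eqref{sep} and \eqref{structure}, where $\kappa$ is any real number if $O\ne-O$ and is zero otherwise. Then the system \eqref{model} is not controllable. If $O$ is open, it is accessible.
\end{property}

\paragraph{On the existence of the frame}
This is the step that uses $\operatorname{tr}A=0$. Consider the matrices
\[
T=\begin{pmatrix}1&m\T\\0&G\end{pmatrix},\quad m\in\R^d,\ \det G=1,\qquad\mathcal A=\begin{pmatrix}0&a\T\\0&A\end{pmatrix}.
\]
The matrices $T$ form a group, which contains $SO(d)$ as the lower block. Its Lie algebra is $\mathfrak{so}(d)\oplus\mathfrak m$, where $\mathfrak m$ is the sum of $\R^d$ and the traceless symmetric matrices. These two summands are inequivalent, nontrivial, irreducible representations of $SO(d)$. Since $a\ne0$ and $A\ne0$, the conjugates $k\mathcal Ak^{-1}$, $k\in SO(d)$, span $\mathfrak m$ and have mean zero. Hence finitely many of them span $\mathfrak m$ with nonnegative coefficients.

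Choose a smooth loop $k(\tau)$, $\tau\in\R/\mathbb Z$, through the corresponding rotations. Under the linear map
\[
\chi\mapsto\int_0^1\chi\,k\mathcal Ak^{-1}\,\md\tau,
\]
the positive periodic functions have a dense convex image in $\mathfrak m$. The image is therefore all of $\mathfrak m$. Fix $\chi_0>0$ with image zero, and a finite-dimensional space of functions that is mapped isomorphically onto $\mathfrak m$. For $\chi-\chi_0$ in that space and $R_0\in\mathfrak{so}(d)$, solve
\[
T_0'=-\delta\,T_0\,(\chi\,k\mathcal Ak^{-1}+R_0),\qquad T_0(0)=I .
\]
The function $\delta^{-1}\log T_0(1)$ extends smoothly to $\delta=0$, where it equals $-\int_0^1\chi\,k\mathcal Ak^{-1}\md\tau-R_0$. By the implicit function theorem, for small $\delta>0$ there is a pair $(\chi,R_0)$ near $(\chi_0,0)$ with $T_0(1)=I$. Put $T=T_0k$ and rename $\delta\chi$ as $\chi$. Then $T$ is periodic and
\begin{equation}\label{periodic}
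T'=-T(\chi\mathcal A+R),\qquad\chi>0,\quad R(\tau)\in\mathfrak{so}(d),\quad|m(\tau)|\le\tfrac12 ,
\end{equation}
where the last bound holds because $T_0=I+O(\delta)$.

On the torus with coordinates $(\tau,y)\in\R^{d+1}/\mathbb Z^{d+1}$, let $\partial_z$ denote the derivative in $y$ along a vector $z$. Declare the fields
\begin{equation}\label{torus}
w=\partial_\tau,\qquad E_e=\ip me\,w+\partial_{Ge}
\end{equation}
to form an orthonormal frame as $e$ runs over the standard basis. Then \eqref{periodic} is exactly \eqref{structure}. Combining this example with Theorem~\ref{thm:acc} and Property~\ref{prop:open}, we obtain the following.

\begin{theorem}[On devices with an open direction set]\label{thm:open}
Suppose that $O$ is open in the sphere. Accessibility implies controllability, for all systems of dimension $n>d$ and all their shells, if and only if $O$ contains a design.
\end{theorem}

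\subsection{Persistent Barriers on an Arbitrary Manifold}
Suppose now that $\overline O$ contains no design, so that \eqref{sep} is strict on $\overline O$, with $\kappa\in\{0,1\}$. We make the barrier strict, extend it to every dimension $n>d$, and confine it to a solid torus.

Write $\R^{n-1}=\R^d\oplus\R^{n-d-1}$. We need a matrix $B$ whose eigenvalues have negative real parts, but with $\ip{Bz}z=|z|^2$ for $z$ in the second summand. This is an instance of stabilization by rotation \cite{CDI}. The matrix $\operatorname{diag}(-nI_d,I)$ has negative trace. Like every symmetric matrix, it has constant diagonal in some orthonormal basis. Adding an antisymmetric matrix makes it triangular in that basis, and gives $B$. Let $L$ be the positive definite quadratic form with $\md L_y(By)=-|y|^2$.

On $(\R/\mathbb Z)\times\R^{n-1}$ take the orthonormal frame given by
\[
w=\partial_\tau+\eta\,\partial_{By},\qquad E_e=\ip me\,w+\partial_{Ge},\qquad\partial_z\quad(z\in\R^{n-d-1}),
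\]
with $m,G$ as in \eqref{periodic} and $\eta>0$ to be chosen. For any constant vector $z\in\R^{n-1}$ we have $[\partial_z,w]=\eta\,\partial_{Bz}$. The structure functions of the frame therefore depend only on $\tau$ and $\eta$, and are affine in $\eta$.

Write $v=hw+pE_e+\partial_z$ and $\Phi=h-\kappa p$. By \eqref{frame},
\begin{equation}\label{dotPhi}
\dot\Phi=\ip v{[v,\sigma_e]}-\sigma_eU,\qquad\sigma_e=w-\kappa E_e=\big(1-\kappa\ip me\big)w-\kappa\,\partial_{Ge}.
\end{equation}
On $\{\Phi=0\}$ the first term is a quadratic form in $(p,z)$. For $\eta=0$ the fields $\partial_z$ commute with the whole frame, and this form is the leading term of \eqref{barrier}. For $p=0$ and any $\eta$ it equals $\eta(1-\kappa\ip me)|z|^2$. Hence there are constants $c_0,c_1>0$ such that, for all $\tau$ and all $e\in\overline O$,
\[
\ip v{[v,\sigma_e]}\ \ge\ c_0p^2-c_1\eta\big(p^2+|p||z|\big)+\frac\eta2|z|^2\qquad\text{when }\Phi=0 .
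\]
Fix $\eta$ so small that the right side is positive definite.

Next, $\sigma_eL\le-\frac\eta2|y|^2+c_2|y|$ for some constant $c_2$. This is negative when $L(y)\ge L_0$, for $L_0$ large. Take $U=\varphi(L(y))$, where $\varphi=0$ on $[0,L_0]$, $\varphi'>0$ beyond $L_0$, and $\varphi\to\infty$. Then $-\sigma_eU\ge0$, with strict inequality where $U>0$.

At energy $\mathcal E=1$ we obtain a shell over the solid torus $Q_0=\{U\le1\}$. At each of its points either $v\ne0$ or $U=1$. Therefore
\begin{equation}\label{strict}
\dot\Phi>0\qquad\text{whenever }\Phi=0\text{ and }e\in\overline O .
\end{equation}
Since $\Phi$ takes both signs, the system is not controllable on this shell.

\paragraph{On persistence}
For a $C^1$-close system, $Q_0$ moves to a nearby compact regular component. Replace $w$ by its projection onto the new $W$, and put $\Phi=\ip vw-\kappa p$. Then $\dot\Phi=\ip v{\nabla_v\sigma_e}-\sigma_eU$ depends continuously on the $1$-jet of the system. Inequality \eqref{strict} is strict on a compact set, so it persists.

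\paragraph{On the choice of the manifold}
Take any system on any $n$-manifold $Q$, and embed $(\R/\mathbb Z)\times\R^{n-1}$ in a prescribed coordinate ball. On the image we have two $d$-frames, the given one and that of the model. Each determines a loop in the Stiefel manifold of $d$-frames in $\R^n$.

For $n\ge d+2$ this manifold is simply connected, so the frames are homotopic. For $n=d+1$ its fundamental group is $\pi_1SO(n)=\mathbb Z_2$. We can then change the class of the model frame by composing the embedding with the twist that rotates a plane of $\R^{n-1}$ by $2\pi\tau$. So the frames may be assumed homotopic in this case too.

Cutting off a homotopy gives a $d$-frame on $Q$ that equals the model frame near $Q_0$ and the given frame outside the ball. The metrics for which it is orthonormal form a convex set. A partition of unity thus patches the metrics, and likewise the potentials. The new system contains the shell constructed above. Together with Properties~\ref{prop:access} and~\ref{prop:suff}, this proves the main result.

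\begin{theorem}[On the critical steering range]\label{thm:main}
Consider a device in $\R^d$ with direction set $O$. Let $Q$ be any manifold of dimension $n>d$ that has $d$ pointwise independent vector fields.
\begin{enumerate}
\item If $\overline O$ contains a design, generic systems on $Q$ are controllable on all their shells.
\item If $\overline O$ contains no design, there is a nonempty $C^1$-open set of systems on $Q$, each of which is uncontrollable on some shell. Any system can be brought into this set by changing it inside an arbitrarily small ball. Generic members of the set are accessible on all their shells.
\end{enumerate}
\end{theorem}

\begin{remark}[On the case $n=d$]\label{rem:nd}
{\rm The obstruction needs a direction on which the device does not act. Let $W=0$ and $r\ge2$. Then $X_e$ is linear in $e$, and $O$ is generating because it spans $\R^d$. Since $O=-O$, the first part of Property~\ref{prop:key} gives $f_\nu=0$. The argument of Section~\ref{sec:generic} then shows that every system is controllable on every shell. The model of \cite{PuRo}, with $n=d=3$ and $r=2$, falls under this elementary case.}
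\end{remark}

\subsection{Computation of the Critical Angles}
\paragraph{A steerable line}
Let $S$ be the open cap of angular radius $\alpha\le\pi$ about a unit vector $e_0$, and let $K_e=\R e$, so that $O=S$. For $d=2$ this is a wheel with steering angle in $(-\alpha,\alpha)$. If $\cos\alpha\le-1/d$, then $\overline O$ contains the regular simplex with a vertex at $e_0$, which is a design.

The converse is the simplest covering bound for designs \cite{FaLe}. With $t=\ip e{e_0}$, the polynomial $(1-t)(t-\cos\alpha)$ is nonnegative on $\overline O$. Its mean over the sphere is $-\cos\alpha-1/d$. So $\overline O$ contains no design if $\cos\alpha>-1/d$.

\paragraph{A tilting plane}
Let $r\ge2$ and $\alpha<\pi/2$. Let $S$ consist of the graphs of the linear maps $\R^r\to\R^{d-r}$ of norm less than $\tan\alpha$. Then $O=\{e:|e^\perp|<\sin\alpha\}$, where $e^\perp$ is the component in $\R^{d-r}$. The mean of $|e^\perp|^2$ is $(d-r)/d$, so a design in $\overline O$ requires $\sin^2\alpha\ge(d-r)/d$. In terms of the standard basis $\mathbf e_i$, the vectors
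\[
\pm\sqrt{r/d}\;\mathbf e_i\pm\sqrt{(d-r)/d}\;\mathbf e_j,\qquad i\le r<j,
\]
form a design attaining this bound. Theorems~\ref{thm:open} and~\ref{thm:main} now give the following.

\begin{theorem}[On the critical angles]\label{thm:angles}
Let $\alpha_*=\arccos(-1/d)$ for the steerable line, and $\alpha_*=\arcsin\sqrt{(d-r)/d}$ for the tilting plane. On any $Q$ as in Theorem~\ref{thm:main}, generic systems are controllable on all their shells if and only if $\alpha\ge\alpha_*$. Accessibility implies controllability for all systems with $n>d$ if and only if $\alpha>\alpha_*$. For a wheel, $\alpha_*=120^\circ$.
\end{theorem}

\section{Constraint Control for Rigid Body Motion}\label{sec:body}
The barriers above were built for the purpose, but the extreme case already occurs in Suslov's problem on $SO(3)$,
\[
\mathbb I\dot\Omega=(\mathbb I\Omega)\times\Omega+\lambda\xi,\qquad\Omega\cdot\xi=0 .
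\]
In Vagner's realization the constraint is imposed by wheels rolling inside a fixed sphere \cite{BKM}. Turning a massless wheel about the body axis $\mathbf n$ through its contact point rotates $\xi$ in the plane orthogonal to $\mathbf n$. This is the wheel of Theorem~\ref{thm:angles}, with $n=3$, $d=2$ and $W=\R\mathbf n$.

A placement of the wheel is specified by a left-invariant frame $w,E_1,E_2$, orthonormal for the kinetic energy, with $w$ along $\mathbf n$. The allowed angular velocities are
\[
\Omega=hw+p\,(\cos\phi\,E_1+\sin\phi\,E_2),\qquad|\phi|<\alpha .
\]
The Lie bracket has the form $[x,y]=J(x\wedge y)$, where $\wedge$ is the cross product of the kinetic energy metric and $J$ is symmetric \cite{Milnor}. Evaluating on the principal axes shows that $J$ has eigenvalues $J_i=\mathbb I_i/\sqrt{\det\mathbb I}$.

Assume $J_1<J_2<J_3$. We claim that, in some positively oriented frame $w,E_1,E_2$,
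\begin{equation}\label{J}
J=\rho I+\begin{pmatrix}\gamma&0&b\\0&0&c\\b&c&0\end{pmatrix},\qquad b,c>0 .
\end{equation}
It suffices to match eigenvalues. The last matrix has characteristic polynomial $t^3-\gamma t^2-(b^2+c^2)t+\gamma c^2$. If $s_1,s_2,s_3$ are the elementary symmetric functions of the numbers $J_i-\rho$, we therefore need
\[
s_1=\gamma,\qquad s_2=-(b^2+c^2),\qquad s_3=-\gamma c^2 .
\]
At $\rho=J_2$ we have $s_2<0$, and $s_3$ changes sign. If $s_1=0$ there, take $\rho=J_2$, $\gamma=0$ and $b^2=c^2=-s_2/2$. Otherwise take $\rho$ close to $J_2$ on the side where $c^2=-s_3/s_1$ is positive, and put $b^2=-s_2-c^2>0$. This proves the claim.

From \eqref{J} we find
\[
[E_1,w]=-bw-cE_1-\rho E_2,\qquad[E_2,w]=\rho E_1+cE_2 .
\]
This is \eqref{structure} with $\chi=1$, $a=(-b,0)$ and $A=\operatorname{diag}(-c,c)$. Rescaling time reduces any positive energy to $\mathcal E=\frac12$, and then
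\[
\dot\psi=-b\sin\psi\cos\phi-c\cos\psi\cos2\phi .
\]
The accessibility argument of Section~\ref{sec:model} uses only that $A\ne0$, $a\neq0$ and $O$ is open, so it applies for every $\alpha>0$. For $\kappa=-c/b$,
\[
\ip{Ae}e+\kappa\ip ae=c\,(\cos\phi-\cos2\phi)=c\,(1-\cos\phi)(1+2\cos\phi),
\]
which is nonnegative for $|\phi|\le120^\circ$. So Property~\ref{prop:model} applies when $\alpha\le120^\circ$, and Theorem~\ref{thm:angles} applies when $\alpha>120^\circ$.

\begin{theorem}[On Suslov's problem with a steerable wheel]
For every free rigid body with three distinct moments of inertia, the wheel can be placed so that the following hold at each positive energy.
\begin{enumerate}
\item The system is accessible for every $\alpha>0$.
\item If $\alpha>120^\circ$, the attitude, the angular velocity and the steering angle are jointly controllable.
\item If $\alpha\le120^\circ$, the system is not controllable: no steering leads out of the half $\{bh+cp\ge0\}$ of the shell.
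\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:con}
Under the holonomy condition (H) and for $n>d$, whether a steerable constraint controls generic mechanical systems is decided by a convex condition on the device alone. The device must be able to imitate, at least in the limit, the zero mean and isotropic covariance of an unconstrained velocity. If it can, Liouville's theorem survives on average and excludes traps in generic systems. If it cannot, persistent one-way barriers exist on every manifold that carries the device.

Our results do not cover devices that violate (H), bounded steering rates, noncompact energy levels, or further fixed nonholonomic constraints. The recurrence argument also gives no bound on the duration of a maneuver. For optimal control, it would be useful to know how the minimum time behaves as the steering range decreases to its critical value.

\appendix
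\section{Generating Sets for Generic Systems}\label{app:gen}
Let $F$ be a finite set of unit vectors spanning $\R^d$. We show that generic systems satisfy (i) and (ii) of Section~\ref{sec:generic} on all their shells. The scheme is that of Lobry \cite{Lobry72}, but a separate computation is needed because the fields $X_e$ cannot be perturbed arbitrarily.

By Thom's theorem \cite{GoGu}, applied in countably many charts, generic systems avoid any semialgebraic set of jets of codimension greater than $n$. Locally a system is given by $U$ and a frame $E_1,\dots,E_n$ that is declared orthonormal. The passage from frames to systems is an algebraic surjective submersion on jets, so codimensions may be computed for frames. We treat all energies at once, using coordinates $(q,u_j,p)$, $j>d$, and equations \eqref{frame} with $w=E_j$.

\paragraph{Condition (i)}
After a rotation of $\R^d$, the set $F$ contains $e=\mathbf e_1$ and $e'=\beta_0\mathbf e_1+\beta\mathbf e_2$ with $\beta\ne0$. Put $Z_k=\operatorname{ad}_{X_e}^kX_{e'}$. Its components are polynomials in the derivatives of the frame and of $U$. By induction on $k$, each monomial in the $q$-component $Z_k^q$ contains exactly $k$ differentiations, and each monomial in the $u$- and $p$-components contains exactly $k+1$. For $k\ge1$, the derivatives of these top orders therefore enter linearly. Their coefficients can be found by linearizing about a constant frame and a constant potential.

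Fix $(u,p)$ with $p\ne0$, and fix the value of the frame at the base point $q=0$. After a linear change of coordinates, $E_i(0)=\partial_i$. Perturb the constant frame by setting $E_2=\partial_2+\Xi(q)$. The field $X_e=p\,\partial_1+\sum u_j\partial_j$ does not change. With $v'=pe'+u$, the first-order change of $X_{e'}$ is
\[
\delta\dot q=\beta p\,\Xi,\qquad\delta\dot u_j=-\beta p\ip{v'}{\partial_j\Xi},\qquad\delta\dot p=\beta\sum_{j>d}u_j\ip{v'}{\partial_j\Xi}.
\]
We use two kinds of perturbation.
\begin{itemize}
\item For $\Xi=q_1^k\,\theta_k/k!$ with $\theta_k\in\R^n$, we get $\delta Z_k^q(0)=\beta p^{k+1}\theta_k$, and no $u$-component of any bracket changes to first order.
\item For $\Xi=q_1^k\big(\sum_{j>d}\omega_{kj}q_j\big)e'/k!$ with $\omega_k\in\R^{n-d}$, we get $\delta Z_k^u(0)=-\beta p^{k+2}\omega_k$.
\end{itemize}
Now vary these Taylor coefficients of $E_2$ at an arbitrary jet. By the count of differentiations, $Z_k^q$ involves only $\theta_1,\dots,\theta_k$ and $\omega_1,\dots,\omega_{k-1}$. The component $Z_k^u$ could also involve $\omega_k$ and $\theta_{k+1}$, but the coefficient of $\theta_{k+1}$ was just found to vanish. Hence the map
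\[
(\theta_1,\omega_1,\dots,\theta_l,\omega_l)\mapsto(Z_1^q,Z_1^u,\dots,Z_l^q,Z_l^u)
\]
has a block triangular Jacobian with invertible diagonal blocks.

The $(l+1)$-jets are thus mapped submersively to the $(2n-d)\times l$ matrices. For large $l$, the matrices of rank less than $2n-d$ have codimension $l-(2n-d)+1$. Letting $(u,p)$ vary lowers the codimension by at most $n-d+1$, which leaves more than $n$ if $l$ is large enough. Since $(q,u)$ are coordinates on $N^\pm$, the fields $Z_1,\dots,Z_l$ generically span its tangent spaces everywhere.

\paragraph{Condition (ii)}
Fix $p=0$ and $u\ne0$. The function $X_e^kp$ involves derivatives of order at most $k$. Its term of order $k$ in the potential is $-(u\cdot\partial)^{k-1}\partial_1U$. The conditions $X_e^kp=0$, $k=1,\dots,l$, are therefore independent and have codimension $l$. Letting $u$ vary and taking $l$ large, we find that generically they hold simultaneously at no such point. So $p$ does not vanish identically along the forward trajectory of $X_e$.

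Finally, if $p=0$ and $u=0$, then $\md U\ne0$ by the definition of a shell. Since $F$ spans $\R^d$, some $X_e$ with $e\in F$ has $(\dot u,\dot p)\ne0$. Its trajectory reaches either $p\ne0$ or the preceding case.

\section{The Holonomy of a Single Constraint}\label{app:hol}
Let $K_s=\xi(s)^\perp$, where $s\mapsto\R\xi(s)$ is an immersion into projective space and $\dim S\ge2$. Directions orthogonal to every $\xi(s)$ can be counted in $W$, so we assume that the unit vectors $\xi(s)$ span $\R^d$. We verify (H).

The curvature operators $\partial_1\xi\,\partial_2\xi\T-\partial_2\xi\,\partial_1\xi\T$ generate the rotations of the $2$-planes in the image of $\md\xi$. Transport these planes to $K=K_{s_0}$ along all paths. This gives a connected family $\mathcal P$ of planes, whose rotations lie in the holonomy group by the Ambrose--Singer theorem \cite{KoNo}. The family spans $K$. Indeed, the transport of a vector $y$ orthogonal to all its members satisfies $\dot y=-\ip{\dot\xi}y\xi=0$, so $y$ is orthogonal to every $\xi(s)$.

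Suppose that a connected Lie subgroup $H_0$ of the holonomy group is transitive on the sphere of a subspace $L$ and trivial on $L^\perp$, and that $L$ contains a member of $\mathcal P$. To begin with, any member of $\mathcal P$ can serve as $L$. If $L\ne K$, connectedness gives a plane $\Pi\in\mathcal P$ that is neither contained in $L$ nor orthogonal to it. Let $H_1$, with Lie algebra $\mathfrak h$, be generated by $H_0$ and the rotations of $\Pi$. We claim that $H_1$ is transitive on the sphere of $L+\Pi$. Induction on $\dim L$ then proves (H).

An open orbit of a group of isometries of a sphere is also closed. So it suffices to show that the orbit of a unit vector $x\in L$ is open. If it is not, there is a unit $y\in L+\Pi$ orthogonal to $x$ and to $\mathfrak hx$. Then $y\perp L$, so $H_0$ fixes $y$. The space $\mathfrak hy$ is $H_0$-invariant and orthogonal to $x$, hence orthogonal to $L$. It is also orthogonal to $y$, so its dimension is at most one.

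Since $y$ is not orthogonal to $\Pi$, its $H_1$-orbit must be the circle traced by the rotations of $\Pi$. The tangent vectors of this circle span $\Pi$, so $\Pi$ is $H_0$-invariant. But $H_0$ is irreducible and nontrivial on $L$ and trivial on $L^\perp$. An invariant plane thus either equals $L$ or is orthogonal to it, which contradicts the choice of $\Pi$.

\end{document}
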